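# Model reduction by conditioning: the multinormal linear model is least favourable among monotone index models.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression model can be reduced step by step: condition the response on the linear combinations already chosen, and take the covariance between the explanatory variables and the residual as the next direction. For multinormal variables this is population partial least squares. We prove that for every distribution with finite second moments, the directions and residual variances are exactly those of partial least squares in a multinormal linear model whose covariance matrix is no larger than the true one, $\Sigma$.

If $\mathrm E(y|x)=u(\beta'x)$ with $u$ unknown, nondecreasing and 1-Lipschitz, the regression vector of that model is no longer than $\beta$. Hence $k$ steps lose at most $\|\Sigma\|\,|\beta|^2/(2k+1)^2$ in population prediction error, without any ellipticity or linearity condition on $x$. In this class the reduction is exactly minimax among stepwise rules built from covariances, for every $k$, every bound on $|\beta|$ and every matrix bound on $\Sigma$. The loss falls geometrically if, in addition, $x$ has finite Fisher information and the link has positive mean slope.

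For the same index model with bounded variables and a given bound on $|\beta|$, a related sample procedure attains the dimension-free minimax rate $n^{-1/2}$, up to a logarithmic factor, with $O(n^{1/4})$ directions.

KEYWORDS AND PHRASES: conditioning; Krylov space; least favourable distribution; linearity condition; model reduction; partial least squares regression; prediction; single index model.

## 1 Introduction.

Let $y$ be predicted from a random vector $x\in\mathbb R^p$, and suppose that only $k$ linear combinations $z=R'x$ are kept. Even with unlimited data, the expected squared prediction error then rises from $\sigma^2=\mathrm E\,\mathrm{Var}(y|x)$ to

$$\tilde\sigma^2=\mathrm E\,\mathrm{Var}(y|z)=\sigma^2+\mathrm E\{\mathrm E(y|x)-\mathrm E(y|z)\}^2. \tag{1}$$

We call the last term the *loss* of the reduction. Helland (2000) asks how to make it fall quickly with $k$ when $R$ must be built from quantities that are easy to estimate for large $p$. Covariances are such quantities, while the inverse of $\Sigma=\mathrm{Var}(x)$ is not. For multinormal variables his answer is the Krylov space

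$$\mathcal K_k(\Sigma)=\mathrm{span}(\sigma_{xy},\Sigma\sigma_{xy},\dots,\Sigma^{k-1}\sigma_{xy}),\qquad \sigma_{xy}=\mathrm{Cov}(x,y). \tag{2}$$

This is the space of partial least squares (PLS) regression (Helland, 1988, 1990), and it leads on to the envelope model (Cook, Helland and Su, 2013).

Helland's final section takes up the chemometricians' belief that the method needs very little of a model. He states there, without detailed proof, that his one-step comparisons survive in modified form for any distribution of $x$ when the regression is linear. He also names logistic regression as a natural next case. What becomes of the Krylov structure, how fast the loss falls, and whether the reduction is optimal are left open.

Later statistical work has dealt with nonlinear regressions mainly by restricting $x$. The Krylov-type results of Naik and Tsai (2000), Cook, Li and Chiaromonte (2007) and Cook and Forzani (2021) use normality or a linearity condition on conditional means of $x$, in the tradition of Li and Duan (1989). Without such a condition the space (2) can miss the regression for every $k$; an example is given in Section 4. Li and Dong (2009), Ma and Zhu (2012) and Balabdaoui, Groeneboom and Hendrickx (2019) avoid the condition through nonlinear estimating equations. They do not study the loss of a stepwise reduction.

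The closest results for arbitrary distributions come from learning theory. They concern the model $\mathrm E(y|x)=u(\beta'x)$ with an unknown monotone Lipschitz link and $|x|\le1$. The analysis of the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011) gives a population error of order $1/k$ after $k$ residual covariances. Hu, Tian and Yang (2024) extend the method to misspecified models, with order $k^{-1/2}$. We know of no earlier result giving the faster convergence of PLS when both the link and the distribution of $x$ are free.

We show that, in the worst case, this freedom costs nothing. If one conditions on the earlier components instead of regressing linearly on them, every regression with finite second moments follows exactly the PLS path of an associated multinormal linear model. For a nondecreasing 1-Lipschitz link, the associated model obeys the same bounds on $\Sigma$ and $|\beta|$ as the true one. This gives the sharp bound $\|\Sigma\|\,|\beta|^2/(2k+1)^2$ and an exact minimax theorem. When $|x|\le1$ it also gives the bound $2|\beta|^2/(k+1)^3$.

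Sections 2 and 3 define the reduction and construct the associated model. Section 4 determines when the reduction ends with no loss, and Section 5 contains the minimax theorem. Geometric convergence is treated in Section 6 and estimation in Section 7. Section 8 covers other loss functions, several responses and classification, and Section 9 discusses the scope of the results.

## 2 Stepwise reduction by conditioning.

Throughout, $x$ and $y$ have finite second moments. We write $m=m(x)=\mathrm E(y|x)$ and $\sigma_{yy}=\mathrm{Var}(y)$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, continued by zeros beyond index $p$. The notation $A\preceq A'$ means that $A'-A$ is nonnegative definite. Singular multinormal distributions are allowed.

Start with an empty matrix $R_0$, and for $k\ge0$ put

$$z_k=R_k'x,\qquad f_k=\mathrm E(y|z_k),\qquad d_k=\mathrm{Cov}(x,\,y-f_k),\qquad R_{k+1}=(R_k\ \ d_k). \tag{3}$$

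Thus $f_0=\mathrm Ey$ and $d_0=\sigma_{xy}$. Let $\tilde\sigma_k^2=\mathrm E\,\mathrm{Var}(y|z_k)$, and let $\Delta_k=\tilde\sigma_k^2-\sigma^2$ be the loss after $k$ steps.

When $m=\beta'x$ we have $d_k=\tilde Q_k\beta$, where $\tilde Q_k=\mathrm E\,\mathrm{Var}(x|z_k)$. So for a linear regression, (3) is Helland's stepwise choice with the substitution that he suggests for nonnormal $x$. Written as in (3), it needs no model.

**Lemma 1.**

*The vectors $d_k$ are mutually orthogonal. Hence there is a first index $K\le p$ with $d_K=0$, after which $f_k$ does not change. For $k<K$ the numbers $\delta_k=\tilde\sigma_k^2-\tilde\sigma_{k+1}^2$ are positive, and*

$$\Sigma^*:=\sum_{k<K}\frac{(d_k-d_{k+1})(d_k-d_{k+1})'}{\delta_k}\ \preceq\ \Sigma. \tag{4}$$

**Proof.**

For $j<k$ the variable $d_j'x$ is a function of $z_k$, so $d_j'd_k=\mathrm{Cov}(d_j'x,y-f_k)=0$.

The martingale differences $D_k=f_{k+1}-f_k$ are centred and uncorrelated, with variances $\delta_k$. Moreover $\mathrm{Cov}(x,D_k)=d_k-d_{k+1}$. This vector is nonzero for $k<K$, so $\delta_k>0$. For any $c\in\mathbb R^p$, Bessel's inequality gives

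$$\sum_{k<K}\mathrm{Cov}(c'x,D_k)^2/\delta_k\le\mathrm{Var}(c'x),$$

which is (4). $\diamond$

By a *multinormal linear model* we mean that $x$ is centred multinormal and $y=\beta'x+\varepsilon$, with an independent centred normal error. Then $f_k=b_k'x$ for some $b_k\in\mathrm{span}(R_k)$, and $d_k=\Sigma(\beta-b_k)$. Induction and a count of dimensions give $\mathrm{span}(R_k)=\mathcal K_k(\Sigma)$ for $k\le K$, and $d_K=0$ gives $\Delta_K=0$. So (3) is population PLS in this case. Minimizing $(\beta-b)'\Sigma(\beta-b)$ over $b\in\mathcal K_k(\Sigma)$ yields the familiar formula

$$\Delta_k=\min\{\beta'\Sigma P(\Sigma)^2\beta:\ P\text{ a polynomial},\ \deg P\le k,\ P(0)=1\}. \tag{5}$$

## 3 The associated multinormal model.

Any orthogonal directions and any positive decrements can be produced by a multinormal linear model. The following construction reads the conjugate gradient relations of Hestenes and Stiefel (1952) backwards.

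**Lemma 2.**

*Let $d_0,\dots,d_{K-1}$ be any nonzero orthogonal vectors, let $d_K=0$, and let $\delta_0,\dots,\delta_{K-1}$ be any positive numbers. Define $\Sigma^*$ by the sum in (4), and put*

$$e_k=\sum_{k\le j<K}\delta_j,\qquad \beta^*=\sum_{k<K}\frac{e_k\,d_k}{|d_k|^2}. \tag{6}$$

*In a multinormal linear model with parameters $(\Sigma^*,\beta^*)$, rule (3) produces the directions $d_k$ and the losses $e_k$.*

**Proof.**

Take independent $\xi_j\sim\mathrm N(0,\delta_j)$ and put

$$x^*=\sum_{j<K}(d_j-d_{j+1})\,\xi_j/\delta_j .$$

This vector has covariance matrix $\Sigma^*$. By orthogonality,

$$\frac{d_j'x^*}{|d_j|^2}=\frac{\xi_j}{\delta_j}-\frac{\xi_{j-1}}{\delta_{j-1}}, \tag{7}$$

where the last term is absent for $j=0$. Multiplying by $e_j$ and summing gives $\beta^{*\prime}x^*=\sum_j\xi_j$.

By (7), conditioning on $d_0'x^*,\dots,d_{k-1}'x^*$ is the same as conditioning on $\xi_0,\dots,\xi_{k-1}$. The residual of $y^*=\beta^{*\prime}x^*+\varepsilon$ is then $\sum_{j\ge k}\xi_j+\varepsilon$. Its covariance with $x^*$ is $\sum_{j\ge k}(d_j-d_{j+1})=d_k$, and the loss is $e_k$. The claim follows by induction on $k$. $\diamond$

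**Theorem 1.**

*For every distribution of $(x,y)$ with finite second moments there is a multinormal linear model, with covariance matrix $\Sigma^*\preceq\Sigma$ and with the same $\sigma_{xy}$ and $\sigma_{yy}$, in which PLS has the same directions $d_k$ and the same residual variances $\tilde\sigma_k^2$ as rule (3) has for $(x,y)$. In particular,*

$$\mathrm{span}(R_k)=\mathcal K_k(\Sigma^*)\quad\text{for all }k.$$

**Proof.**

Apply Lemma 2 to the quantities of Lemma 1, with error variance $\tilde\sigma_K^2$. The residual variance at step $k$ is $\tilde\sigma_K^2+e_k=\tilde\sigma_k^2$. The case $k=0$ gives the statements about $\sigma_{xy}$ and $\sigma_{yy}$. $\diamond$

We call this the *associated model*.

**Remarks.**

1. Helland's Condition P′, which is (2), thus holds for every distribution once $\Sigma$ is replaced by $\Sigma^*$. His two conditions for a reduced model hold in the associated model: $\mathrm{span}(R_K)$ contains $\beta^*$ and is invariant under $\Sigma^*$.

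2. Replace $\xi_j$ by $D_j$ in the proof of Lemma 2. Then $x^*$ becomes the projection of $x-\mathrm Ex$ on the span of the $D_j$, and linear PLS of $y$ on $x^*$ has exactly the fitted values $f_k$. The matrix $\Sigma-\Sigma^*$ is the variance of the part of $x$ uncorrelated with all the successive improvements.

3. Greenbaum (1989) used a similar strategy for a different problem. She related conjugate gradients with rounding errors to exact conjugate gradients for another matrix.

## 4 Sufficiency of the reduction.

Theorem 1 bounds $\Sigma^*$. It does not bound $\beta^*$, and it does not say that $\Delta_K=0$. For these we need an assumption on the regression function.

**Condition M.** $\mathrm E(y|x)=u(\beta'x)$, *where $u$ is nondecreasing and 1-Lipschitz.*

Another Lipschitz constant can be absorbed in $\beta$. Linear, logistic and probit regression are examples. The link is unknown, and nothing is added about the distribution of $x$.

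**Theorem 2.**

*(a) If $m(x)=u(\beta'x)$ with $u$ nondecreasing, then $\Delta_K=0$. That is, $\mathrm E(y|z_K)=\mathrm E(y|x)$.*

*(b) Under Condition M we have $\Delta_k\le\beta'd_k$ for all $k$, and $|\beta^*|\le|\beta|$.*

*(c) Conversely, let $m$ be continuous on $\mathbb R^p$, and suppose that $\Delta_K=0$ for every finitely supported distribution of $x$. Then $m(x)=u(\beta'x)$ for some $\beta$ and some nondecreasing $u$.*

**Proof.**

Let $t=\beta'x$, and let $\tilde t$ be a conditionally independent copy of $t$ given $z_k$. Then

$$\beta'd_k=\tfrac12\,\mathrm E(t-\tilde t)\{u(t)-u(\tilde t)\},\qquad \Delta_k=\tfrac12\,\mathrm E\{u(t)-u(\tilde t)\}^2. \tag{8}$$

(a) The first integrand is nonnegative, and at $k=K$ its mean is zero. Hence $u(t)=u(\tilde t)$ almost surely.

(b) The first integrand now dominates the second. By (a), $e_k=\Delta_k$ in (6). Since the $d_k$ are orthogonal,

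$$|\beta^*|^2=\sum_{k<K}\frac{\Delta_k^2}{|d_k|^2}\le\sum_{k<K}\frac{(\beta'd_k)^2}{|d_k|^2}\le|\beta|^2 .$$

(c) Suppose that $m$ is not monotone on some line. Then the line has three points such that the value at the middle one is strictly above both other values, or strictly below both. Give the middle point mass $1/2$ and the outer points masses $\theta/2$ and $(1-\theta)/2$. The covariance between $m$ and the coordinate on the line has opposite signs at $\theta=0$ and $\theta=1$, so it vanishes for some $\theta$. There $K=0$ and $\Delta_0>0$, a contradiction.

Thus $m$ is monotone on every line, and both $\{m<c\}$ and its complement are convex. When both are nonempty, separation shows that $\{m<c\}$ is an open half-space. These half-spaces are nested, so they have a common outward normal $\beta$. Hence $m(x)\le m(\tilde x)$ whenever $\beta'x\le\beta'\tilde x$. $\diamond$

An inequality like $\Delta_k\le\beta'd_k$ also drives the analysis of the Isotron. The stronger conclusion here comes from the orthogonality of both the $d_k$ and the $D_k$.

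Ordinary PLS does not have property (a). Let $x$ be uniform on $[-1,1]^2$ and $m(x)=(x_1+2x_2-2)_+$. The function $m$ is supported on the triangle with vertices $(1,1)$, $(0,1)$ and $(1,\frac12)$, and its centre of mass is $(\frac34,\frac78)$. So $\sigma_{xy}$ is proportional to $(6,7)'$. Since $\Sigma=I/3$, every space (2) is this one line. The function $m$ is not determined by $6x_1+7x_2$, so the loss stays at a positive value.

## 5 The least favourable distribution.

For a nonnegative definite $p\times p$ matrix $A$, let $\mathcal M(A,\rho)$ be the class of all distributions with $\Sigma\preceq A$ that satisfy Condition M with $|\beta|\le\rho$. Let $\mathcal N(A,\rho)$ be the subclass of multinormal linear models with $\Sigma\preceq A$ and $|\beta|\le\rho$. Write $V_k(A,\rho)$ for the supremum of the PLS loss (5) over $\mathcal N(A,\rho)$.

If $a_1\ge a_2\ge\cdots$ are the eigenvalues of $A$, continued by zeros, put

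$$\gamma_k(A)=\min_{0\le i\le k}\frac{a_{i+1}}{\{2(k-i)+1\}^2}.$$

The choices $i=0$ and $i=\lfloor k/2\rfloor$ give

$$\gamma_k(A)\le\min\left\{\frac{a_1}{(2k+1)^2},\ \frac{2\,\mathrm{tr}A}{(k+1)^3}\right\}. \tag{9}$$

**Lemma 3.**

*We have*

$$\frac4{\pi^2}\,\gamma_k(A)\rho^2\le V_k(A,\rho)\le\gamma_k(A)\rho^2 .$$

*If $L>0$ and $p>k$, then $V_k(LI,\rho)=L\rho^2/(2k+1)^2$, and this is attained by a model whose covariance matrix has rank $k+1$.*

This is classical Chebyshev approximation; compare Nemirovsky (1992). A proof is given in Appendix 1.

We must also say which reductions compete with (3). A *covariance rule* starts with no columns. At each step it adds any number of vectors from the span of its present columns and of all the vectors

$$\mathrm{Cov}\{x,h(y,z)\},$$

where $z$ is its present reduced variable and $h(y,z)$ is any square integrable function. It may use complete knowledge of the distribution to choose among these vectors.

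The class contains (3), ordinary PLS, PLS for transformed or sliced responses, and the population Isotron. It also contains gradient methods, with or without momentum, for a generalized linear model started at $\beta=0$.

**Theorem 3.**

*(a) The loss curves $(\Delta_0,\Delta_1,\dots)$ of rule (3) over $\mathcal M(A,\rho)$ are exactly the PLS loss curves over $\mathcal N(A,\rho)$. In particular, under Condition M,*

$$\Delta_k\le\gamma_k(\Sigma)\,|\beta|^2\le\frac{\lambda_1|\beta|^2}{(2k+1)^2}. \tag{10}$$

*(b) For all $A$, $\rho$ and $k$, rule (3) is exactly minimax among covariance rules:*

$$\sup_{\mathcal M(A,\rho)}\Delta_k\ =\ \inf_{\text{covariance rules}}\ \sup_{\mathcal M(A,\rho)}(\text{loss after }k\text{ steps})\ =\ V_k(A,\rho).$$

*(c) Let $L,\rho>0$ and $p\ge2k+1$. Consider any deterministic procedure that chooses one direction per step, as an arbitrary function of the joint distributions of $(y,z,\mathrm E(x|y,z))$ for its reduced variables $z$ so far. Its largest loss over $\mathcal M(LI,\rho)$ after $k$ steps is at least $L\rho^2/(2k+1)^2$, the value attained by (3).*

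**Proof.**

(a) By Theorems 1 and 2, the model associated with a member of $\mathcal M(A,\rho)$ lies in $\mathcal N(A,\rho)$ and has the same losses. Conversely, $\mathcal N(A,\rho)\subseteq\mathcal M(A,\rho)$. Lemma 3 with $A=\Sigma$ gives (10).

(b) By (a), the largest loss of rule (3) is $V_k(A,\rho)$. In a multinormal linear model $\mathrm E(x|y,R'x)$ is linear, and so

$$\mathrm{Cov}\{x,h(y,R'x)\}\in\mathrm{span}(\sigma_{xy},\Sigma R)$$

for every $h$. By induction, a covariance rule stays inside $\mathcal K_k(\Sigma)$ during its first $k$ steps. Its loss is therefore at least that of PLS throughout $\mathcal N(A,\rho)$.

(c) We use the adversary argument of Nemirovsky and Yudin (1983). In the extremal model of Lemma 3 we have $K=k+1$. The vectors $q_j=d_j/|d_j|$, $0\le j\le k$, form an orthonormal basis of the range of $\Sigma$, and $\Sigma q_j\in\mathrm{span}(q_0,\dots,q_{j+1})$ for $j<k$. By rotation, the model can be realized with any orthonormal $q_0,\dots,q_k$.

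Fix $q_0$, which determines $\sigma_{xy}$. When the procedure has chosen $v_1,\dots,v_j$, take $q_j$ orthogonal to these vectors and to $q_0,\dots,q_{j-1}$. This is possible because $p\ge2k+1$.

All later $q$'s will also be orthogonal to $v_1,\dots,v_j$. Hence $\Sigma v_1,\dots,\Sigma v_j$ are already determined by $q_0,\dots,q_j$. Together with $\sigma_{xy}$ and $\sigma_{yy}$ they determine the information from which $v_{j+1}$ is chosen, so the construction is consistent.

In the resulting model, $v_1'x,\dots,v_k'x$ are almost surely linear combinations of $q_0'x,\dots,q_{k-1}'x$. The loss is thus at least the PLS loss $L\rho^2/(2k+1)^2$. $\diamond$

Rule (3) uses neither $A$, $\rho$ nor $u$, and one sequence of directions is minimax for all $k$ at once. Knowing that $x$ is multinormal and the link is linear would not lower the worst-case loss of the best covariance rule.

## 6 Smooth densities and recovery of the index.

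PLS converges geometrically when the covariance matrix is well conditioned. To carry this over we need a lower bound on the nonzero eigenvalues of $\Sigma^*$. Fisher information provides one.

**Condition F.** *The vector $x$ has a weakly differentiable density whose score $\psi$, minus the gradient of the log density, is square integrable.*

Write $J=\mathrm E\,\psi\psi'$.

**Theorem 4.**

*Assume Conditions M and F, with $\beta\ne0$ and mean slope $a=\mathrm E\,u'(\beta'x)>0$. Put $\mu=a^2/\|J\|$.*

*(a) For all $k$, $\ \mu\,\mathrm{dist}\{\beta,\mathrm{span}(R_k)\}^2\le\Delta_k$. In particular $\beta\in\mathrm{span}(R_K)$.*

*(b) Every nonzero eigenvalue of $\Sigma^*$ is at least $\mu/4$.*

*(c) For $0\le i<p$ and $l\ge0$,*

$$\Delta_{i+l}\le4\Delta_0\exp\left(-2l\sqrt{\mu/\lambda_{i+1}}\right).$$

**Proof.**

(a) Integration by parts gives $\mathrm E\,\psi\,\phi(x)=\mathrm E\nabla\phi(x)$ for smooth $\phi$ of compact support. By truncation and smoothing, this extends to all Lipschitz $\phi$. In particular $\mathrm E\,\psi m=a\beta$.

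Let $v_k$ be the component of $\beta$ orthogonal to $\mathrm{span}(R_k)$. The same identity shows that $v_k'\psi$ is orthogonal to all Lipschitz functions of $z_k$, and hence to all square integrable ones. Therefore

$$a|v_k|^2=\mathrm E\{v_k'\psi\,(m-f_k)\}\le\|J\|^{1/2}\,|v_k|\,\Delta_k^{1/2}.$$

(b) The vectors $d_j$, $j\ge k$, are orthogonal to $\mathrm{span}(R_k)$. So Theorem 2(b) and part (a) give

$$\sum_{k\le j<K}\frac{\Delta_j^2}{|d_j|^2}\le|v_k|^2\le\frac1\mu\sum_{k\le j<K}\delta_j . \tag{11}$$

The rest is the usual argument for a Carleson embedding. The range of $\Sigma^*$ is $\mathrm{span}(R_K)$. For $c$ in this space define

$$b_j=\frac{c'(d_j-d_{j+1})}{\delta_j},\qquad \bar b_k=\frac{\sum_{j\ge k}\delta_jb_j}{\sum_{j\ge k}\delta_j}=\frac{c'd_k}{\Delta_k},\qquad M_k=\max_{j\le k}\bar b_j^2 .$$

Since $M_k$ is nondecreasing, summation by parts and (11) yield

$$|c|^2=\sum_k\frac{\Delta_k^2}{|d_k|^2}\,\bar b_k^2\le\sum_k\frac{\Delta_k^2}{|d_k|^2}M_k\le\frac1\mu\sum_k\delta_kM_k .$$

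Give the points of $\{0,\dots,K-1\}$ probabilities proportional to $\delta_k$. Let $\mathcal G_j$ be generated by the singletons $\{0\},\dots,\{j-1\}$. The conditional mean of $b$ given $\mathcal G_j$ equals $\bar b_j$ at every point $k\ge j$. Doob's maximal inequality now gives

$$\sum_k\delta_kM_k\le4\sum_k\delta_kb_k^2=4\,c'\Sigma^*c .$$

(c) Let $\lambda_j^*\le\lambda_j$ be the ordered eigenvalues of $\Sigma^*$. If $\lambda_{i+1}^*=0$, then $K\le i$ and there is nothing to prove.

Otherwise take the Chebyshev polynomial of degree $l$ for the interval $[\mu/4,\lambda_{i+1}]$, normalized to equal 1 at zero. With $\kappa=4\lambda_{i+1}/\mu$, its modulus on that interval is at most

$$2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^l\le2e^{-2l/\sqrt\kappa}.$$

Multiply it by $\prod_{j\le i}(1-\lambda/\lambda_j^*)$, which vanishes at the first $i$ eigenvalues and lies in $[0,1]$ at the others. Insert the product in (5) for the associated model, where $\beta^{*\prime}\Sigma^*\beta^*=\Delta_0$. $\diamond$

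As an illustration, let $x$ be the sum of an arbitrary square integrable signal in a subspace of dimension $r<p$ and an independent noise vector. Suppose the noise has covariance matrix $\preceq\nu I$ and information matrix $\preceq(\iota/\nu)I$. Adding an independent signal cannot increase Fisher information, and $\lambda_{r+1}\le\nu$. So under Condition M with $a>0$,

$$\Delta_{r+l}\le4\Delta_0\,e^{-2al/\sqrt\iota}.$$

One component per latent factor and logarithmically many further components suffice, whatever the value of $p$ and the distribution of the factors.

## 7 Estimation.

A direct sample version of (3) would require nonparametric regression on $k$ variables. The order $k^{-2}$ can, however, be kept while fitting only functions of one variable. At each step we smooth on a weighted average of the previous predictor and a linear combination of the earlier directions.

The weights follow accelerated stochastic gradient methods (Lan, 2012; Allen-Zhu and Orecchia, 2017), and the inner loop resembles gradient sliding (Lan, 2016). Those analyses concern a fixed convex criterion, which is unavailable when the link is unknown. The use of exponential weights on threshold functions is taken from calibration theory; see Okoroafor, Kleinberg and Kim (2025).

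Assume $0\le y\le1$. Let positive constants $L\ge\|\mathrm E\,xx'\|$, $T\ge\mathrm E|x|^2$ and $\rho\ge|\beta|$ be given, and choose $B\ge0$. Split $n$ independent observations into $k$ consecutive blocks of equal size. Put

$$\Lambda=L+\frac{k^2}\rho\sqrt{\frac Tn},\qquad N=\lceil\sqrt n\,\rceil,\qquad \theta=\frac{\sqrt{n\log(N+2)}}{B+1}.$$

For $s=0,\dots,N+1$ define the ramp function

$$\omega_s(v)=(B+1)\max[-1,\min\{1,\,2(Nv-s)+1\}],\qquad 0\le v\le1.$$

Start with $h_0=0$ and $w_1=0$. For $j=1,\dots,k$ do the following.

1. Put $\tau_j=(2j-1)/(2j^2-2j+1)$ and $t_j(x)=(1-\tau_j)h_{j-1}(x)+\tau_jw_j'x$.

2. Take the observations $i$ of block $j$ in order, and give each the weight $\alpha_i=(2j-1)/(kn)$. Let $\chi_i$ be the average of the $\omega_s$ with weights proportional to $\exp\{-\theta\sum_{l<i}\alpha_lr_l\,\omega_s(\hat y_l)\}$, where the sum includes earlier blocks. Let $\phi_i:\mathbb R\to[0,1]$ be the inverse of $v\mapsto v+\tau_j\chi_i(v)$, extended by the constants 0 and 1. Put $\hat y_i=\phi_i\{t_j(x_i)\}$ and $r_i=y_i-\hat y_i$.

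3. Let $\hat d_j$ and $\bar\phi_j$ be the averages of $r_ix_i$ and of $\phi_i$ over the block, and put

$$h_j(x)=\bar\phi_j\{t_j(x)\}+\frac{\hat d_j'x}\Lambda,\qquad w_{j+1}=w_j+\frac{2j-1}{4\Lambda}\,\hat d_j .$$

The predictor $h_k$ depends on $x$ only through $\hat d_1'x,\dots,\hat d_k'x$. No matrix is inverted, and the number of operations is polynomial in $n$ and $p$. Let $PRE=\mathrm E\{y_0-h_k(x_0)\}^2$, where $(x_0,y_0)$ is a new observation and the expectation includes the sample.

**Theorem 5.**

*(a) Under Condition M and the assumptions above,*

$$PRE-\sigma^2\le\frac{2L\rho^2}{k^2}+4\rho\sqrt{\frac Tn}+4(B+1)\sqrt{\frac{\log(n+2)}n}+\mathrm E(|\beta'x|-B)_+ .$$

*(b) Let $1\le\rho\le\sqrt n$ and $p\ge\rho\sqrt n$. For any predictor based on $n$ observations there is a distribution satisfying Condition M, with $|x|\le1$, $y\in\{0,1\}$ and $|\beta|\le\rho$, for which the expected squared prediction error is at least $\sigma^2+\rho/(256\sqrt n)$.*

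The proof is in Appendix 2. Part (b) is a standard bound (compare Shamir, 2015), included for comparison.

Suppose that $|x|\le1$ and $1\le\rho\le\sqrt n$. Take $L=T=1$, $B=\rho$ and $k=\lceil\rho^{1/2}n^{1/4}\rceil$, discarding a remainder of the sample if necessary. The excess error is then $O(\rho\sqrt{\log(n+2)/n})$, which is minimax up to the logarithmic factor when $p$ is unrestricted.

The dimension-free bound of Kakade et al. (2011) is of order $n^{-1/4}$, up to logarithms. Rates of order $n^{-1/2}$ can be obtained from Okoroafor et al. (2025), whose procedure updates a linear learner after every observation. The new point in Theorem 5 is the term $k^{-2}$, which allows $O(n^{1/4})$ estimated directions. The bound also contains no term that grows with $k$.

## 8 Other loss functions, several responses and classification.

Condition M can be dropped if we compare with generalized linear models instead of with $\mathrm E(y|x)$. For a finite convex function $\Phi$ on $\mathbb R$, put

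$$H(\eta)=\mathrm E\{\Phi(\eta)-y\eta\}.$$

For example, $\Phi(\eta)=\log(1+e^\eta)$ gives the logistic loss. Let $H_k$ be the infimum of $H(\eta)$ over square integrable functions $\eta$ of $z_k$. Functions of $f_k$ alone give the same infimum, since replacing $\eta$ by $\mathrm E(\eta|f_k)$ does not increase $H$.

**Theorem 6.**

*For every distribution with finite second moments and every $k\ge1$, the following hold simultaneously for all $\Phi$, $b_0$ and $b$.*

*(a) If $\Phi'$ is 1-Lipschitz, then $H_k\le H(b_0+b'x)+2\gamma_{k-1}(\Sigma)|b|^2$.*

*(b) In general, $H_k\le H(b_0+b'x)+|b|\,\{(\lambda_1+\dots+\lambda_k)\sigma_{yy}\}^{1/2}\,k^{-3/2}$.*

**Proof.**

Put $t=b_0+b'x$. We may assume that $\epsilon=H_k-H(t)>0$. Taking $\eta=\mathrm E(t|z_j)$ and using Jensen's inequality gives

$$H_j\le H(t)+b'd_j. \tag{12}$$

Thus $b'd_j\ge\epsilon$ for $j\le k$, and $K>k$.

(a) If $\eta$ is a function of $z_j$, then $\mathrm E\,\Phi'(\eta)D_j=0$. Also $\mathrm E\,yD_j=\delta_j$, so $H(\eta+D_j)\le H(\eta)-\delta_j/2$. Hence $H_{j+1}\le H_j-\delta_j/2$, and (12) yields

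$$e_j:=2\epsilon+\delta_j+\dots+\delta_{k-1}\le2\,b'd_j,\qquad j<k.$$

Apply Lemma 2 to $d_0,\dots,d_{k-1}$ with the decrements $\delta_0,\dots,\delta_{k-2},\delta_{k-1}+2\epsilon$. The resulting regression vector has length at most $2|b|$. By (4), the resulting covariance matrix is $\preceq\Pi\Sigma\Pi$, where $\Pi$ projects on $\mathrm{span}(R_k)$. Its ordered eigenvalues are therefore at most those of $\Sigma$. Lemma 3 gives $2\epsilon\le e_{k-1}\le4\gamma_{k-1}(\Sigma)|b|^2$.

(b) With $q_j=d_j/|d_j|$ we have $|d_j|=\mathrm{Cov}(q_j'x,D_j)\le(\delta_j\,q_j'\Sigma q_j)^{1/2}$. The $q_j$ are orthonormal, so

$$\Big(\sum_{j<k}|d_j|\Big)^2\le(\lambda_1+\dots+\lambda_k)\,\sigma_{yy}.$$

On the other hand,

$$|b|^2\ge\epsilon^2\sum_{j<k}|d_j|^{-2}\ge\epsilon^2k^3\Big(\sum_{j<k}|d_j|\Big)^{-2}.$$

The two inequalities give the claim. $\diamond$

So one reduction serves all these losses. The underlying principle, that calibration and small residual covariances suffice for this, is due to Gopalan et al. (2023).

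For $|x|\le1$, $|b|\le1$ and binary $y$, accuracy $\epsilon$ is reached with $O(\epsilon^{-2/3})$ directions, or $O(\epsilon^{-1/3})$ in case (a). The population construction of Hu, Tian and Yang (2024) uses $O(\epsilon^{-2})$. Their predictor has a simpler form, being assembled from single index fits, while $f_k$ is a general function of $z_k$.

Next let $y\in\mathbb R^q$. Use (3) with all columns of the $p\times q$ matrix $G_k=\mathrm{Cov}(x,y-f_k)$ added at each step, and put $\Delta_k=\mathrm E|m-f_k|^2$.

**Theorem 7.**

*Suppose that $\mathrm E(y|x)=U(\mathbf B'x)$, where $\mathbf B$ is $p\times q$ and*

$$|U(s)-U(t)|^2\le(s-t)'\{U(s)-U(t)\}\quad\text{for all }s,t\in\mathbb R^q.$$

*Then after $k$ steps, using at most $qk$ directions,*

$$\Delta_k\le\gamma_k(I_q\otimes\Sigma)\,\mathrm{tr}(\mathbf B'\mathbf B)\le\frac{\lambda_1\mathrm{tr}(\mathbf B'\mathbf B)}{(2k+1)^2}.$$

**Proof.**

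Put $d_k=\mathrm{vec}\,G_k$ and $\delta_k=\mathrm E|D_k|^2$. The $d_k$ are orthogonal because $G_j'G_k=0$ for $j<k$. For any $p\times q$ matrix $C$,

$$\mathrm{tr}\{C'(G_k-G_{k+1})\}=\mathrm E\{C'(x-\mathrm Ex)\}'D_k .$$

Bessel's inequality therefore gives (4) with $I_q\otimes\Sigma$ on the right. The argument of (8) gives $\Delta_k\le(\mathrm{vec}\,\mathbf B)'d_k$. Hence $\Delta_K=0$ and $|\beta^*|\le|\mathrm{vec}\,\mathbf B|$. Now apply Lemmas 2 and 3 in $\mathbb R^{pq}$. $\diamond$

The condition on $U$ holds for every 1-Lipschitz gradient of a convex function, and so for multinomial logistic regression. If $y$ is the vector of class indicators, assigning to the largest component of $f_k$ gives an error probability at most $\sqrt{2\Delta_k}$ above the Bayes error. Indeed, the conditional excess is at most $\sqrt2\,|m-f_k|$. Normality within classes is not needed.

## 9 Discussion.

Linear conditional means are usually regarded as the assumption that makes Krylov spaces relevant to regression. Theorem 1 shows that the Krylov structure comes from stepwise conditioning itself. In the multinormal linear model it is generated by $\Sigma$, and in general by a smaller matrix. Since the worst-case bounds for PLS improve when the matrix decreases, they carry over to monotone index models with the same constants.

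The exact minimax statement concerns the population loss (1), for the procedures specified in Theorem 3. It is not a statement about finite-sample risk. It also does not say that (3) beats ordinary PLS for each individual distribution, and for some distributions $K$ may be as large as $p$.

Theorem 5 concerns a modified recursion with given tuning constants. Its first term involves only a bound on the largest eigenvalue, and we have not shown that $n^{1/4}$ estimated directions are necessary. It remains open whether sample residual covariances alone can reproduce the full factor $\gamma_k(\Sigma)$, or the geometric decrease of Theorem 4, with the same estimation error.

## Appendix 1. Proof of Lemma 3.

Define the polynomial $C_l$ of degree $l$ by

$$C_l(\sin^2\vartheta)=\frac{\sin(2l+1)\vartheta}{(2l+1)\sin\vartheta}.$$

Then $C_l(0)=1$, and $sC_l(s)^2\le(2l+1)^{-2}$ on $[0,1]$.

*Upper bound.* Let $\Sigma\preceq A$ and fix $i\le k$. If $\lambda_{i+1}=0$, then $\Sigma$ has rank at most $k$ and (5) vanishes. Otherwise use

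$$P(\lambda)=C_{k-i}(\lambda/\lambda_{i+1})\prod_{j\le i}(1-\lambda/\lambda_j).$$

At every eigenvalue of $\Sigma$ we have $\lambda P(\lambda)^2\le\lambda_{i+1}/\{2(k-i)+1\}^2$. Since $\lambda_{i+1}\le a_{i+1}$, the bound follows from (5).

*Lower bound.* For $j=0,\dots,k$ put

$$s_j=\sin^2\frac{(2j+1)\pi}{2(2k+1)},\qquad\text{so that}\qquad\sqrt{s_j}\,C_k(s_j)=\frac{(-1)^j}{2k+1}.$$

Lagrange interpolation gives $P(0)=\sum_j\ell_jP(s_j)$ for $\deg P\le k$, where $\ell_j=\prod_{i\ne j}s_i/(s_i-s_j)$ has the sign $(-1)^j$. The choice $P=C_k$ shows that the numbers

$$\nu_j=\frac{|\ell_j|}{(2k+1)\sqrt{s_j}}$$

sum to 1. For every $P$ allowed in (5) we thus have

$$1\le(2k+1)\sum_j\nu_j\sqrt{s_j}\,|P(s_j)|\le(2k+1)\Big\{\sum_j\nu_js_jP(s_j)^2\Big\}^{1/2}.$$

Consequently, a model with nonzero eigenvalues $cs_j$ and corresponding squared coordinates $\beta_j^2=\rho^2\nu_j$ has $\Delta_k\ge c\rho^2/(2k+1)^2$.

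For $A=LI$ take $c=L$. For general $A$ we may assume $\gamma_k(A)>0$, so that $p>k$. Take $c=4(2k+1)^2\gamma_k(A)/\pi^2$. Then

$$cs_j\le(2j+1)^2\gamma_k(A)\le a_{k-j+1}.$$

Placing $cs_j$ on the eigenvector of $A$ belonging to $a_{k-j+1}$ gives $\Sigma\preceq A$, as required. $\diamond$

## Appendix 2. Proof of Theorem 5.

(a) After truncation we may assume $0\le u\le1$. The convex hull of $\omega_0,\dots,\omega_{N+1}$ consists of all nondecreasing functions on $[0,1]$ that are bounded in modulus by $B+1$ and linear between the grid points $s/N$.

*Step 1. Approximating the inverse link.* We claim that this hull contains a function $\chi^*$ such that, for all $x$ and all $v\in[0,1]$,

$$(m-v)^2\le(m-v)\{\beta'x-v-\chi^*(v)\}+\frac{2B+1}N+(|\beta'x|-B)_+ . \tag{13}$$

Let $\bar u$ equal $u$ on $[-B,B]$ and continue with slope 1 outside. Then $c(t)=t-\bar u(t)$ is nondecreasing, with values in $[-B-1,B]$. For each grid point $v$ choose $t_v$ with $\bar u(t_v)=v$. Put $\chi^*(v)=c(t_v)$ and interpolate linearly.

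For $t=\beta'x$ there is a $\bar t$ with $\bar u(\bar t)=m$ and $|t-\bar t|\le(|t|-B)_+$. The first term on the right of (13), minus the left side, equals

$$(m-v)\{c(\bar t)-\chi^*(v)\}+(m-v)(t-\bar t).$$

The second product is at least $-(|t|-B)_+$.

If $m>v+1/N$, there is a grid point $v_1$ with $v\le v_1<m$. Then $\chi^*(v)\le\chi^*(v_1)\le c(\bar t)$, so the first product is nonnegative. The case $m<v-1/N$ is symmetric. In the remaining case the first product is at least $-(2B+1)/N$. This proves (13).

Write $\epsilon_0=(2B+1)/N+\mathrm E(|\beta'x|-B)_+$.

*Step 2. One observation.* Let $\mathrm E_x$ denote expectation over a new $x$, with the sample held fixed. For a function $F$ put

$$e(F)=\mathrm E_x(m-F)^2,\qquad g(F)=\mathrm E_x\,x(m-F).$$

For $i$ in block $j$ put

$$F_i=\phi_i\circ t_j,\qquad c_i=\mathrm E_x(m-F_i)\{\chi_i(F_i)-\chi^*(F_i)\}.$$

We have pointwise

$$(m-F_i)\{t_j-F_i-\tau_j\chi_i(F_i)\}\le0 .$$

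Indeed, the second factor can be positive only when $F_i=1$, and negative only when $F_i=0$. Insert the definition of $t_j$, and use $2(m-F)(F-h)\le(m-h)^2-(m-F)^2$. Since $(1-\tau_j)/(2\tau_j)=(j-1)^2/(2j-1)$, we get

$$\mathrm E_x(m-F_i)\{w_j'x-F_i-\chi_i(F_i)\}\le\frac{(j-1)^2}{2j-1}\{e(h_{j-1})-e(F_i)\}.$$

Combine this with (13) at $v=F_i(x)$, and multiply by $2j-1$:

$$j^2e(F_i)\le(j-1)^2e(h_{j-1})+(2j-1)\{g(F_i)'(\beta-w_j)+c_i+\epsilon_0\}. \tag{14}$$

*Step 3. One block.* Put $\bar F_j=\bar\phi_j\circ t_j$, $g_j=g(\bar F_j)$ and $\zeta_j=\hat d_j-g_j$. Since $e$ is convex and $g$ is affine, (14) holds with $F_i$ replaced by $\bar F_j$ and $c_i$ by its block average.

Because $\Lambda\ge L$,

$$e(h_j)\le e(\bar F_j)-\frac{2g_j'\hat d_j-|\hat d_j|^2}\Lambda=e(\bar F_j)-\frac{|g_j|^2-|\zeta_j|^2}\Lambda .$$

The update of $w_j$ gives

$$(2j-1)\hat d_j'(\beta-w_j)=2\Lambda\{|\beta-w_j|^2-|\beta-w_{j+1}|^2\}+\frac{(2j-1)^2}{8\Lambda}|\hat d_j|^2 .$$

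The last term is at most $j^2(|g_j|^2+|\zeta_j|^2)/\Lambda$. When these relations are combined, the terms in $|g_j|^2$ cancel. Summing over $j$ gives

$$k^2e(h_k)\le2\Lambda\rho^2+\sum_{j=1}^k\Big\{\frac{2j^2}\Lambda|\zeta_j|^2-(2j-1)\zeta_j'(\beta-w_j)\Big\}+k^2\Big(\sum_{i=1}^n\alpha_ic_i+\epsilon_0\Big). \tag{15}$$

*Step 4. Expectations.* The functions $F_i$ and $\chi_i$ depend only on observations before $i$. Hence $\zeta_j$ is an average of $n/k$ martingale differences $r_ix_i-g(F_i)$, and $\mathrm E|\zeta_j|^2\le kT/n$. Since $w_j$ is fixed before block $j$, we also have $\mathrm E\,\zeta_j'(\beta-w_j)=0$.

In the same way, $\sum_i\alpha_ic_i$ has the same expectation as

$$\sum_i\alpha_ir_i\{\chi_i(\hat y_i)-\chi^*(\hat y_i)\}. \tag{16}$$

We use the standard bound for exponential weights, which follows from Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006, Section 2.2). With $M$ experts, learning rate $\theta$, and arbitrary losses in $[-b_i,b_i]$ in round $i$, the total weighted loss exceeds that of any fixed mixture by at most $\theta^{-1}\log M+\frac\theta2\sum_ib_i^2$.

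Here $M=N+2$, $b_i=(B+1)\alpha_i$ and $\sum_i\alpha_i^2\le4/(3n)$. So (16) is at most

$$\tfrac53(B+1)\sqrt{\log(N+2)/n}.$$

Take expectations in (15), divide by $k^2$, and use $\sum_jj^2\le k^3$:

$$PRE-\sigma^2=\mathrm E\,e(h_k)\le\frac{2\Lambda\rho^2}{k^2}+\frac{2k^2T}{\Lambda n}+\frac53(B+1)\sqrt{\frac{\log(N+2)}n}+\epsilon_0 .$$

By the choice of $\Lambda$, the first two terms sum to at most $2L\rho^2/k^2+4\rho\sqrt{T/n}$. Finally $\sqrt n\le N\le n$, which gives the stated bound.

(b) Put $r=\lceil\rho\sqrt n\,\rceil$ and $\delta^2=\rho/(64\sqrt n)\le1/64$. Let $x$ be uniform on the $2r$ points $\pm v_i$, where $v_1,\dots,v_r$ are the first $r$ coordinate vectors. Let $\mathrm P(y=1|x)=\frac12+\beta'x$, with $\beta_i=\pm\delta$ for $i\le r$ and $\beta_i=0$ otherwise. Then $|\beta|\le\rho$.

Changing one sign changes the distribution of the sample by a Kullback–Leibler divergence of at most

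$$\frac nr\cdot\frac{4\delta^2}{1/4-\delta^2}\le\frac4{15}.$$

By Pinsker's inequality the total variation distance is at most $1/2$. So under independent uniform signs, any estimate of a given sign is wrong with probability at least $1/4$.

A predictor $h$ has excess error at least $r^{-1}\sum_{i\le r}(\hat\beta_i-\beta_i)^2$, where $\hat\beta_i=\{h(v_i)-h(-v_i)\}/2$. The expectation of this quantity, averaged over the signs, is at least $\delta^2/4=\rho/(256\sqrt n)$. $\diamond$
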